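# Integral Flow and Multicut in Graphs with No Large Induced Matching of Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between minimum multicut and maximum integral multicommodity flow in arbitrary undirected graphs. Garg, Vazirani, and Yannakakis showed that the gap is at most 2 in trees, and that it can be $\Omega(t)$ when the demands form a matching of size $t$. We prove that, up to a subpolynomial factor, induced matchings of demands are the only cause of a large gap. For every $\varepsilon>0$, if the demand graph has no induced matching of more than $t$ edges and the maximum integral flow is $\nu$, then there is a multicut of capacity $O_\varepsilon((t\nu)^{1+\varepsilon})$. On $n$ vertices the gap is $O_\varepsilon(tn^{\varepsilon})$. Capacities are arbitrary positive integers and are never exceeded. The same bounds hold for vertex-disjoint paths, for which the bound of Marx and Wollan is exponential in $t+\nu$. The proof constructs, in any well-linked set, a random system of disjoint paths that joins all pairs of a subset of almost linear size with comparable probability. The results are existential.

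**Key Words.** Integral multicommodity flow, Multicut, Integrality gap, Erdős–Pósa property, Induced matching.

## 1. Introduction

An instance of the *maximum integral flow* problem consists of an undirected graph $G$ with positive integer edge capacities, and a *demand graph* $H$ on some of the vertices of $G$. A path of $G$ is *valid* if its ends are adjacent in $H$. We ask for the largest number $\nu$ of valid paths, with repetitions allowed, that respect the capacities. A *multicut* is a set of edges meeting every valid path. Its minimum capacity $\tau$ is an upper bound on $\nu$.

Garg, Vazirani, and Yannakakis [13] proved that $\tau\le2\nu$ when $G$ is a tree. They also gave a grid with $t$ commodities in which $\nu=1$, although a fractional flow of value $t/2$ exists. Later work has found several ways around this example.

- One can restrict $G$, for instance to trees with profits on the commodities [8], [14], or to bounded treewidth [11].
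- One can relax integrality. Fractional flow is within a logarithmic factor of $\tau$ [12], and for edge-disjoint paths congestion 2 costs only a polylogarithmic factor more [9].

With neither concession, the ratio of fractional to integral flow is $\Theta(\sqrt n)$ in the worst case [6].

In this paper $G$ is arbitrary, the capacities are respected, and we ask which demand graphs allow a large gap. In the grid example $H$ is a matching. The example therefore applies to every $H$ with an *induced* matching of size $t$, since the other vertices of $H$ can be left isolated in $G$. At the other extreme, complete demand graphs satisfy a min-max theorem [16].

The closest earlier result is due to Marx and Wollan [18]. They proved, for vertex-disjoint paths, that $\tau\le 2^{O(t+\nu)}$ if $H$ has no induced matching of more than $t$ edges. For the same demand graphs, Chekuri and Madan [7] approximate the minimum multicut within a factor of 2 in time $n^{O(t)}$. Their relaxation does not relate the multicut to flows. We show that the grid example is essentially the worst case.

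**THEOREM 1.1 (Approximate Max-Integral-Flow Min-Multicut Theorem).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $G$ has $n$ vertices and $H$ has no induced matching of more than $t\ge1$ edges, then*
$$\nu\le\tau\le C\,(t\nu)^{1+\varepsilon}\qquad\text{and}\qquad \tau\le C\,t\,n^{\varepsilon}\,\nu .$$
*The same holds if $\nu$ is the maximum number of vertex-disjoint valid paths and $\tau$ is the minimum number of vertices meeting all valid paths.*

In Section 6 we show that the factor $t$ is needed for every demand graph with an induced matching of that size. We also show that $\varepsilon$ cannot be $0$, even for $t=1$.

Menger's theorem joins two sets of vertices by many disjoint paths, but gives no control over which vertex is joined to which. The grid shows that the pairing cannot be prescribed. We show that it can be made uniform on average.

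Call a vertex set $X$ an *$L$-switch* if there is a random family of vertex-disjoint paths in which every two vertices of $X$ are the ends of a path with probability at least $1/(L|X|)$. A set is *well-linked* if any two of its subsets of the same size $p$ are joined by $p$ vertex-disjoint paths.

**THEOREM 1.2.** *For every $\sigma>0$ there are constants $c,K_0$ such that every well-linked set of $K\ge K_0$ vertices, in any graph, contains an $L$-switch of size at least $K^{1-\sigma}$, where $L=\exp((\log\log K)^c)$.*

The polynomial grid theorem gives this for some $\sigma<1$. We then show that any positive exponent can be improved. The graph is cut into highly connected parts, each of which contains a switch.

- If most connections are between small parts, a short random walk through their switches gives a larger switch.
- Otherwise we take many large parts and join their switches by a random matching of wide bundles of paths.

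In both cases the losses in size at the two levels do not multiply, and this lowers the exponent.

We use structure theorems of Chekuri, Chuzhoy, and Tan, stated in Section 2. We also borrow several techniques: edge-minimal graphs and the contraction of well-linked clusters [2], [4], pushing a separator forward [1], [17], well-linked decomposition with grouping by trees [5], and passing to a subgraph that maximizes a power-law density (see, e.g., [20]).

## 2. Preliminaries

Until Section 5, "disjoint" means vertex-disjoint. Two sets of size $p$ are *linked* if $p$ disjoint paths join them. Logarithms have base 2. We write $x\gtrsim y$ for $x\ge y/(\log K)^{O(1)}$, take $K$ sufficiently large, and omit inessential rounding.

A *separation* is a pair of vertex sets $(A,A')$ covering the graph, with no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. A *tangle of order $\theta$* chooses a *small side* of every separation of order less than $\theta$, so that the graph is not the union of the subgraphs induced by three small sides. We use the following standard facts; see [19].

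**(T1)** For $|Y|<\theta$ the tangle points to a unique *big component* $B(Y)$ of $G-Y$, and $Y\subseteq Y'$ implies $B(Y')\subseteq B(Y)$. Let $r(X)$ be the least $|Y|$ with $X\cap B(Y)=\emptyset$, or $\theta$ if there is no such $Y$. This is the rank function of a matroid of rank $\theta$. Its independent sets are called *free*. The span of a set of rank $r<\theta$ lies on the small side of a separation of order $r$.

**(T2)** A tangle of a subgraph induces a tangle of the same order in $G$. A tangle of $G$ gives a tangle of order $\theta-|Y|$ in $G-Y$, in which $X\setminus Y$ has rank at least $r(X)-|Y|$.

**(T3)** A tangle of order $\theta$ forces treewidth at least $\theta-1$. Treewidth $w\ge2$ forces a tangle of order at least $2w/3$.

**(T4)** Suppose that the vertices have nonnegative weights, and that every separation of order less than $\theta$ has a side with less than a third of the weight. These sides form a tangle, in which the support of the weights has rank $\theta$.

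By Menger's theorem, two free sets of the same size are linked. In particular, free sets are well-linked. Conversely, by (T4), a well-linked set of size $K$ gives a tangle of order $K/3$.

The following three theorems concern a graph of sufficiently large treewidth $k$.

**THEOREM 2.1 [10].** *The graph contains a subdivided wall with $k^{1/10}$ rows and columns.*

**THEOREM 2.2 [3].** *The graph contains a subdivision of a graph with maximum degree 3, at most $k^4(\log k)^{O(1)}$ vertices, and treewidth at least $k/(\log k)^{O(1)}$.*

**THEOREM 2.3 (Hairy path-of-sets system [10]).** *For each fixed $m$ and some $w\ge k/(\log k)^{O(1)}$, the graph contains disjoint connected subgraphs $R_1,\dots,R_m,S_1,\dots,S_m$, and $w$-element sets $A_j,A_j',A_j''\subseteq V(R_j)$ and $W_j\subseteq V(S_j)$, with the following properties.*

1. *There are $w$ paths from $A'_j$ to $A_{j+1}$ for $j<m$, and $w$ paths from $A''_j$ to $W_j$ for $j\le m$. All these paths are disjoint, and their interiors avoid the subgraphs.*
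2. *Disjoint subsets of $A_j$ of equal size are linked in $R_j$. The same holds for $W_j$ in $S_j$.*
3. *Each subset of $A_j$ is linked in $R_j$ to each subset of $A'_j$, and of $A''_j$, of the same size.*

They apply to any graph of treewidth at least $k$, by passing to a subgraph. We call $\sigma$ *attainable* if the conclusion of Theorem 1.2 holds for it.

## 3. Attaching Terminals to a Subgraph

The theorems above do not say where their subgraphs lie. In this section we connect such subgraphs to given terminals.

**LEMMA 3.1.** *Let $G$ be edge-minimal subject to $T$ being well-linked. In any tangle of $G$ of order $\theta\ge4$, every subset of $T$ of size at most $\theta/4$ is free.*

PROOF. We first show that $r(T)\ge\theta/2$. Otherwise choose $Q$ of size $r(T)$ such that $D=B(Q)$ avoids $T$ and is minimal. Since $B(Q+v)\subseteq D-v$ for $v\in D$, the component $D$ contains an edge.

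Deleting that edge destroys a linkage between two subsets $T_1,T_2$ of $T$. Hence some minimum $T_1$–$T_2$ separator $S$ of $G$ meets $D$. Write $S=M_1\cap M_2$, where $(M_1,M_2)$ is a separation with $T_i\subseteq M_i$.

The set $(S\setminus D)\cup Q$ also separates $T_1$ from $T_2$, so $|S\cap D|\le|Q|$. Thus $B(Q\cup(S\cap D))$ is defined. It avoids $S$, so we may assume that it lies in $M_2\setminus M_1$. Put
$$S'=(S\setminus D)\cup(Q\setminus M_2),\qquad Q'=(Q\cap M_2)\cup(S\cap D).$$
Then $S'$ separates $T_1$ from $T_2$, and $|S'|+|Q'|=|S|+|Q|$. Hence $|Q'|\le|Q|$. However, $B(Q')\subseteq D\setminus S$, contradicting the choice of $Q$.

Now let $|Y|<\theta/4$. Then $B(Y)$ contains more than $|Y|$ vertices of $T$, since otherwise adding them to $Y$ would show that $r(T)<\theta/2$. As $T$ is well-linked, at most $|Y|$ of its vertices lie outside $B(Y)$. □

**LEMMA 3.2.** *Let $G'\subseteq G$ have a tangle of order $\theta$, with big components $B(\cdot)$. Let $Z\subseteq V(G)$ be free in the induced tangle of $G$, and let $s\ge1$ satisfy $3s|Z|<\theta$. Then there are a set $X\subseteq V(G')$ of size $s|Z|$ and disjoint trees $F_z\ni z$ in $G$, for $z\in Z$, such that each tree meets $B(X)$ in exactly $s$ vertices. These vertices are leaves other than $z$, are attached by edges of $G'$, and together form a free set of $G'-X$.*

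PROOF. Call a free set $X$ of $G'$ *closed* if $X+v$ is free for all $v\in B(X)$. Every vertex of a free set $X$ has a neighbor in $B(X)$.

Let $X$ be free, with $2|X|<\theta$. Choose $X^*$ with $|X^*|\le|X|$ and $B(X^*)\subseteq B(X)$, so that $B(X^*)$ is minimal. Then $|X^*|=|X|$. Moreover $X^*$ is closed. Indeed, if $|Y|\le|X^*|$ and $B(Y)$ avoids $X^*+v$, then $B(Y)\subseteq B(X^*)-v$, because both components contain $B(X^*\cup Y)$.

The free sets $X$ and $X^*$ are linked. Since $X^*\subseteq X\cup B(X)$, the linking paths lie in $X\cup B(X)$. They also avoid $B(X^*)$. We refer to extending along these paths as *closing* $X$.

Start with $X=\emptyset$. We maintain a closed set $X$ and disjoint paths from part of $Z$ onto $X$ that avoid $B(X)$. Since $Z$ is free, $G$ has $|Z|$ disjoint paths from $Z$ to $X\cup B(X)$. So while $|X|<|Z|$, an augmenting path gives a system of paths that meet $X\cup B(X)$ only in their ends, which form a set $X+v$. This set is free, and we close it.

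When $|X|=|Z|$, regard the paths as trees. To give a tree one more vertex of $X$, add to it a neighbor $v\in B(X)$ of one of its vertices in $X$, and close $X+v$. Continue until each tree has $s$ vertices of $X$.

Finally let $X_0\subseteq X$. Its neighbors in $B(X)$ have rank at least $|X_0|$ in $G'-X$. Otherwise a smaller separator could replace $X_0$, and $X$ would not be free. By Rado's theorem the vertices of $X$ have distinct neighbors forming a free set of $G'-X$. Add these as leaves. □

**PROPOSITION 3.1.** *The exponent $0.98$ is attainable.*

PROOF. Make $G$ edge-minimal, and let $G'$ be the wall of Theorem 2.1. It has a tangle of order $\Omega(K^{1/10})$ in which $B(Y)$ contains every row avoiding $Y$. Apply Lemmas 3.1 and 3.2 to $k=K^{1/50}$ terminals with $s=1$. Let $X'$ be the set of leaves.

Some subwall with $20k$ rows and columns avoids $X\cup X'$. In it choose:

- a central subwall $Q$ with $3k$ rows and columns;
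- $k$ disjoint cycles surrounding $Q$;
- $k$ disjoint paths running from vertices $p_1,\dots,p_k$, in this order on the top row of $Q$, across all the cycles.

Let $|Y|<k$. Some cycle and one of these paths avoid $Y$. The cycle meets more than $2k$ rows, so it lies in $B(X\cup Y)$. So does a vertex of $X'$, and by planarity it reaches the cycle without entering $Q$. Thus $X'$ is linked to $\{p_1,\dots,p_k\}$ by paths in $B(X)$ that meet $Q$ only in their ends.

Choose $h\in\{1,\dots,2k\}$ at random. The pairs $p_ip_j$ with $i+j=h$ are nested, and can be joined disjointly in $Q$. Hence the $k$ terminals form a 2-switch. □

The next lemma sets aside a subgraph that most of the given terminals can reach in every possible way.

**LEMMA 3.3.** *There is $\kappa=\kappa(K)\gtrsim K$ such that the following holds. Let $T$ be well-linked, with $|T|=K$, and let $Z\subseteq T$ satisfy $1\le|Z|\le\kappa$. Then there are*

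- *a subgraph $C$ avoiding $Z$,*
- *a set $T_C$ of $\kappa/4$ vertices, well-linked in $C$,*
- *a neighbor $y^-\notin C$ of each $y\in T_C$, and*
- *a set $Z'\subseteq Z$ with $|Z'|\ge0.9|Z|$,*

*with the following property. For every $Z''\subseteq Z'$, every integer $1\le h\le\kappa/|Z|$, and every $P\subseteq T_C$ of size $h|Z''|$, there are disjoint trees $F_z\ni z$, for $z\in Z''$, each meeting $C$ in exactly $h$ vertices. Each such vertex $y$ belongs to $P$ and is a leaf attached by the edge $y^-y$.*

PROOF. Make $G$ edge-minimal and apply Theorem 2.3 with $m=10^4$. Put $\kappa=w/10^4$. Let $G'$ be the resulting system, keeping only $\kappa$ of the paths from $A''_j$ to $W_j$ for each $j$.

Suppose that $|Y|<w/10$, and that $Y$ has $\rho_j$ vertices in $R_j$. By property 2, one component $D_j$ of $R_j-Y$ contains all but $2\rho_j$ vertices of $A_j$. By property 3, it contains all but $\rho_j$ vertices of $A'_j$, and of $A''_j$. Consecutive components $D_j$ are therefore connected in $G'-Y$. Thus $A_1$ defines a tangle of $G'$ of order $w/10$, in which $B(Y)$ contains every $D_j$. Similarly $W_j$ defines a tangle of $S_j$, in which any $p\le\kappa$ vertices of $W_j$ have rank at least $p/2$.

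Apply Lemmas 3.1 and 3.2 with $s=\lfloor100\kappa/|Z|\rfloor$. For some $j$, at most $\kappa/100$ vertices of $X$ lie in $R_j$, in $S_j$, or on the paths between them. Let $C$ be the big component of $S_j-X$, and let $N$ be the set of ends of these $\kappa$ paths in $S_j$. By (T2), some $0.4\kappa$ vertices of $N$ are free in $S_j-X$. For each such vertex $y$, let $y^-$ be its predecessor on its path.

For any $Y$ with $|Y|\le\kappa$, at most $|Y|+\kappa/100$ of these predecessors lie outside $B(X\cup N\cup Y)$. So we can choose $T_C$ of size $\kappa/4$ whose predecessors are free in $G'-X-N$. Note that $C\subseteq B(X)$, and that $B(X\cup N)$ avoids $S_j$.

By (T2), all but $\kappa$ of the leaves form a free set in $G'-X-N$. Let $Z'$ consist of the $z$ whose trees have at least $s/2$ leaves in this set. At most $2\kappa/s\le0.1|Z|$ terminals are excluded.

Given $Z''$, $h$, and $P$, keep $h$ of these leaves in each relevant tree, and delete its other leaves in $B(X)$. Link the kept leaves to the predecessors of $P$ within $B(X\cup N)$, and add the last edges. □

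**COROLLARY 3.1.** *Let $\sigma_0$ be attainable and let $\sigma_0<\sigma<1$. In a tangle of sufficiently large order $K$, every free set $Z$ with $|Z|\le K^{1-\sigma}$ has a subset $Z'$ of size at least $0.9|Z|$, all of whose subsets are $L$-switches. Here $L=\exp((\log\log K)^{c})$, and $c$ depends only on $\sigma_0$ and $\sigma$.*

PROOF. Extend $Z$ to a free set of size $K$ and apply Lemma 3.3. Let $Z''\subseteq Z'$ have size $k\ge2$, and put $h_0=\lfloor\kappa/(4|Z|)\rfloor\gtrsim K^{\sigma}$. Then $(kh_0)^{1-\sigma_0}\ge k$. So a subset of $T_C$ of size $kh_0$ contains an $L_0$-switch $P'$ of $C$ with $|P'|\ge k$. Put $h=\lfloor|P'|/k\rfloor$, and attach trees to $hk$ vertices of $P'$.

Run the switch. Keep each path between two different trees with probability $1/(4h)$, and then discard the kept paths that share a tree. A given path conflicts with fewer than $2h$ others, so it survives with probability at least $1/(8h)$. Two given terminals are therefore joined with probability at least
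$$h^2\cdot\frac1{2L_0hk}\cdot\frac1{8h}=\frac1{16L_0k}.\qquad\square$$

## 4. Finding a Large Switch

We now prove Theorem 1.2. Let $\sigma^*\le0.98$ be the infimum of the attainable exponents, and suppose that $\sigma^*>0$. Define the constants
$$a_1=\frac5{\sigma^*},\quad a_2=\frac{a_1+6}{\sigma^*},\quad a_3=400a_2,\quad \delta=\frac{(\sigma^*)^2}{1000},\quad j^*=\Big\lceil\frac5\delta\Big\rceil,\quad\eta=\delta a_3^{-j^*}.$$
Fix $\sigma$ with $\sigma^*<\sigma<\min(\sigma^*+\eta,\,0.99)$. Corollary 3.1 applies to $\sigma$. We write $L$ for its value at $K$, which also serves for smaller tangles.

Let $T$ be well-linked in $G$, with $|T|=K$. We shall find in $T$ an $L^{O(\log\log K)}$-switch of size at least $K^{1-\sigma+\eta}$. This makes $\sigma-\eta$ attainable, a contradiction.

### 4.1. Choosing a Scale

**LEMMA 4.1.** *There are a number $\Lambda$ with $K^\eta\le\Lambda\le K^{\delta/a_3}$ and a subgraph $U$ of maximum degree 3 such that:*

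1. *$U$ has a well-linked set $T_U$ of $\Omega(K/\Lambda)$ pendant vertices, joined to $T$ by disjoint paths that meet $U$ only in their ends;*
2. *deleting at most $K^{1+\delta}$ vertices from $U$ leaves treewidth at most $K/\Lambda^{a_3}$.*

PROOF. Make $G$ edge-minimal. Theorem 2.2 gives a graph $G^\circ$ with at most $K^5$ vertices and treewidth $\gtrsim K$, a subdivision of which lies in $G$.

For $0\le j\le j^*$ put $\Lambda_j=K^{\eta a_3^j}$. Let $n_j$ be the least number of vertices in a subgraph of $G^\circ$ of treewidth at least $K/\Lambda_j$. Some $j<j^*$ has $n_j\le K^\delta n_{j+1}$. Put $\Lambda=\Lambda_j$, and take a subgraph attaining $n_j$.

Its treewidth is $\lceil K/\Lambda\rceil$. Hence deleting $O(K^{1+\delta}/\Lambda)$ vertices leaves components with fewer than $n_j/K^\delta$ vertices. These have treewidth less than $K/\Lambda_{j+1}=K/\Lambda^{a_3}$.

Apply Lemmas 3.1 and 3.2, with $s=1$, to the subdivision of this subgraph and to $K/(10\Lambda)$ terminals. Let $U$ consist of $B(X)$ and the edges attaching the leaves, and let $T_U=X$. □

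It suffices to find a switch of size $K^{1-\sigma}\Lambda$ in $T_U$, using only $U$.

A *network* is a subgraph of $U$, possibly with one new pendant vertex attached to some of its vertices, in which at most $K$ pendant vertices are designated as terminals. For a set $C$ of nonterminals, $d(C)$ is the number of *boundary edges*, that is, edges of the network leaving $C$.

We call $C$ *$\alpha$-linked* if, whenever it is split into two sets carrying $x$ and $y$ of its boundary edges, at least $\alpha\min(x,y)$ edges join the two sets. This has two consequences.

**(C1)** Any single-commodity flow that enters and leaves $C$ with at most one unit on each boundary edge can be routed inside $C$ with edge loads at most $1/\alpha$. This follows from the max-flow min-cut theorem.

**(C2)** Every separation of $C$ of order $r$ has a side containing the ends of only $O(r/\alpha)$ boundary edges. By (T4), $C$ has a tangle of order $\Omega(\alpha d(C))$ in which the ends of any $p$ boundary edges have rank $\Omega(\alpha p)$.

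For a set $\mathcal A$ of parts of a partition, $e(\mathcal A)$ is the number of edges joining different parts in $\mathcal A$. The *volume* of $\mathcal A$ is $\sum_{C\in\mathcal A}d(C)$.

**LEMMA 4.2.** *Let $0<\alpha\le1/\Lambda$ and $K/\Lambda^{a_3-1}\le D\le K$. The nonterminals of any network have a partition, called an $(\alpha,D)$-partition, such that:*

**(P1)** *every part $C$ is $\alpha$-linked and has $d(C)\le D$;*

**(P2)** *if $d(\bigcup\mathcal A)\le D$, then $e(\mathcal A)\le4\alpha\log K\cdot d(\bigcup\mathcal A)$;*

**(P3)** *its volume is $O(K^{1+\delta})$, and is at most twice that of any partition whose parts have $d(C)\le D$.*

PROOF. Among the partitions with all $d(C)\le D$, minimize $\sum g(d(C))$, where $g(x)=x(1+8\alpha\log x)$ and $g(0)=0$. In this range $x\le g(x)\le2x$.

Suppose that a part splits into sets carrying $x\le y$ boundary edges and joined by $e<\alpha x$ edges. Both have at most $D$ boundary edges. Splitting changes the sum by at most
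$$4e-8\alpha x\log\frac{x+y}{x+e}<0 .$$
This proves (P1). Comparing with the partition in which $\mathcal A$ is merged proves (P2). The comparison in (P3) is immediate.

It remains to exhibit an admissible partition of volume $O(K^{1+\delta})$. Make singletons of the vertices deleted in Lemma 4.1, and put all other nonterminals in one part. Split parts as above, with $1/(16\log K)$ in place of $\alpha$, for as long as possible. The volume at most doubles. By (C2) and the treewidth bound, each resulting part has $d(C)=O(K\log K/\Lambda^{a_3})\le D$. □

### 4.2. A Rapidly Mixing Subgraph

For a multigraph $S$, let $P$ be the transition matrix of its random walk, and let $\pi(v)=\deg_S(v)/(2e(S))$.

**LEMMA 4.3.** *Let $J$ be a bipartite multigraph with vertex weights $w(v)\ge\max(1,\deg v)$. Suppose that $w(J)\le K^2$ and that $e(J)=\gamma w(J)$ with $\gamma\ge\Lambda^{-0.1}$. Suppose also that, for some $D'$, all weights are at most $D'/\Lambda$, and*
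$$e(A)\le\Lambda^{-0.4}w(A)\quad\text{whenever }w(A)\le D'.\tag{1}$$
*Then $J$ has a subgraph $S$ with $w(S)>D'$, density $\rho=e(S)/w(S)\ge\gamma\Lambda^{-0.01}$, and $\deg_S(v)\ge\rho w(v)$ for all its vertices. For some even $\ell=O(\log\log K)$:*

(a) *all transition probabilities in $S$ are at most $\mu=\Lambda^{-0.09}$;*

(b) *for $m\ge\ell/3$ we have $1.5\pi(v)\le P^m(u,v)\le3\pi(v)$ whenever the parity of $m$ permits;*

(c) *for distinct $u,v$ on the same side, the $\ell$-step walk from $u$ is a path ending in $v$ with probability at least $\pi(v)$.*

PROOF. For a vertex $v$, consider the neighbors $u$ joined to it by more than $\Lambda^{-0.2}w(u)$ edges. Together with $v$ they weigh at most $2\Lambda^{0.2}w(v)\le D'$. By (1), at most $2\Lambda^{-0.2}w(v)$ edges join them to $v$. Delete these edges for every $v$. At least half of all edges remain.

Put $\xi=\eta/400$, and let $S$ maximize $e(S)/w(S)^{1+\xi}$ in the remaining graph. Then $\rho\ge\gamma K^{-2\xi}/2\ge\gamma\Lambda^{-0.01}$, so (1) gives $w(S)>D'$. Comparing $S$ with $S-v$ gives $\deg_S(v)\ge\rho w(v)$, and (a) follows. For $A\subseteq V(S)$ and $x=w(A)/w(S)$ we have
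$$e(A)\le x^{1+\xi}e(S),\qquad x\le2\pi(A).\tag{2}$$

The conductance of $S$ is $\Omega(\xi)$. To see this, let $\pi(A)\le1/2$. By (2), the fraction of edges leaving $A$ is at least each of
$$2\pi(A)-2x,\qquad 1-2(1-x),\qquad 1-x^{1+\xi}-(1-x)^{1+\xi}.$$
Use the first bound if $x\le\pi(A)/2$, the second if $x\ge3/4$, and the third otherwise.

Let $Q(A,A')$ be the probability that a stationary step goes from $A$ to $A'$. It is at most $\min(\pi(A),\pi(A'))$. By (2) it is also at most $16\max(\pi(A),\pi(A'))^{1+\xi}$. Hence
$$Q(A,A')\le16\,(\pi(A)\pi(A'))^{\zeta},\qquad \zeta=\frac{1+\xi}{2+\xi}>\frac12 .$$
For nonnegative functions $f,g$ this gives
$$\langle Pf,g\rangle_\pi\le16\int_0^\infty\pi(f>s)^\zeta\,ds\int_0^\infty\pi(g>s)^\zeta\,ds .$$
If $\|g\|_2=1$, the second integral is $O(1)$. If $\|f\|_1=1$, then $\pi(f>s)\le\min(1,1/s,\|f\|_2^2/s^2)$, so the first integral is $O(\|f\|_2^{2-2\zeta})$. Thus $\|Pf\|_2=O(\|f\|_2^{2-2\zeta})$.

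Starting from a single vertex, the density of the walk therefore has norm $O(1)$ after $O(\log\log K)$ steps. By Cheeger's inequality, $O(1)$ further steps bring it within $1/2$, in $L^2(\pi)$, of the stationary density on the appropriate side. Doubling the number of steps and using reversibility gives (b).

For (c), fix $0\le i<j\le\ell$. We claim that the walk ends in $v$ and has the same vertex at times $i$ and $j$ with probability at most $3\mu\pi(v)$.

- If $\ell-j\ge\ell/3$, this follows from (a) and (b).
- If $i\ge\ell/3$, reverse the walk.
- If $j-i\ge\ell/3$, the probability is at most $3\pi(v)\sum_yP^i(u,y)P^{\ell-j}(v,y)\le3\mu\pi(v)$.

Since $\ell^2\mu=o(1)$, (c) follows from (b). □

We also need the following consequence of (b), (c), and reversibility.

(d) Condition a walk of length $\ell$ or $\ell+1$ on its last vertex, or condition it as in (c). Then the law of each half is at most three times that of an unconditioned walk from the corresponding end.

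### 4.3. Networks with Many Edges Between Small Parts

In this subsection and in Section 4.5 we use
$$\alpha=1/\Lambda,\qquad D=K/\Lambda^{a_1},\qquad\Delta_0=K/\Lambda^{a_2}.$$
A part $C$ of an $(\alpha,D)$-partition is *small* if $d(C)\le\Delta_0$, and *large* otherwise.

**LEMMA 4.4.** *Suppose that an $(\alpha,D)$-partition has volume $m>0$, and that at least $m/100$ edges join two different small parts. Then the terminals contain an $L^{O(\log\log K)}$-switch of size at least $K^{1-\sigma}\Lambda$.*

PROOF. Regard the parts as vertices, with weights $w=d$. By pigeonholing there are disjoint sets $V_1,V_2$ of small parts, with weights in $[\Delta_i,2\Delta_i]$ and $\Delta_1\le\Delta_2\le\Delta_0$, that are joined by $\gtrsim m$ edges. By (P2), Lemma 4.3 applies to this bipartite graph with $D'=D$. Let $S$ be the resulting subgraph.

By (P2), every union of parts containing $V(S)$ has at least $D/2$ boundary edges. So the contracted network has $D/2$ edge-disjoint paths from $V(S)$ to the terminals. By (C1) and the integrality of flows, there are $\Omega(\alpha D)$ disjoint paths from the parts of $S$ to the terminals, meeting those parts only in their first vertices. We call such paths *leads*.

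Keep at least half of the leads, all starting on the same side of $S$. Let $\lambda(v)$ be the fraction that start in $v$. By (2) and (P3),
$$\lambda(v)=O\big(w(v)/(\alpha D)\big)=o(1),\qquad\lambda(v)\le K^{2\delta}\pi(v).\tag{3}$$

*Case 1: $\Delta_2\le K^{\sigma/2}$.* Here every part will carry at most one path. We have $\pi(v)\le K^{\sigma/2+\delta-1}$ for all $v$. Let $p_u(y)$ be the expected number of visits to $y$ by the $\ell$-step walk from $u$.

Draw $k=K^{1-\sigma/2-4\delta}$ parts independently from $\lambda$. For two of the draws $u,u'$, the expectation of $\sum_yp_u(y)p_{u'}(y)$ is at most $(\ell+1)^2K^{2\delta}\max\pi=o(1/k)$. So we can keep an even number, at least $k/2$, of the draws, each satisfying
$$\sum_{u'\ne u}\sum_yp_u(y)p_{u'}(y)\le1/100 .$$
The outer sum is over the other draws. In particular, the kept parts are distinct.

Match the kept parts uniformly at random. Join each pair by an independent walk conditioned as in (c), and discard the walks that share a part. By (d), a given walk is discarded with probability at most $18/100$. Attaching one lead at each kept part gives a 2-switch of size at least $k/2\ge K^{1-\sigma}\Lambda$.

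*Case 2: $\Delta_2>K^{\sigma/2}$.* We proceed in four steps.

*Step 1: giving each part its own leads.* Let each $v\in V_2\cap V(S)$ send $K^{-3\delta}w(v)$ units of flow as follows. Choose $y$ from $\lambda$. Follow a walk of length $\ell$ or $\ell+1$ conditioned to end in $y$, starting from its last visit to $v$. Then follow a random lead at $y$. By (d) and (3), every edge between parts and every lead carries $O(\ell K^{-\delta}/\rho)=o(\alpha)$ units.

Choose each part of $S$ independently with probability $1/(20\ell)$. Call a chosen $v\in V_2$ *good* if at least half of its flow meets no other chosen part. By (a), (d), and (3), only a fraction $o(1)$ of that flow meets any fixed $u\ne v$. So, given that both ends of an edge $uv$ are chosen, $v$ is good with probability at least $1/2$.

Fix an outcome in which the graph $J_1$ on the chosen parts of $V_1$ and the good parts of $V_2$ has
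$$e(J_1)=\Omega(e(S)/\ell^2)\ge\Lambda^{-0.03}w(S).$$
By (C1), the flow that avoids other chosen parts can be routed with vertex loads at most 1. Integrality gives each good $v$ a set of $\Omega(K^{-3\delta}w(v))$ new leads. They start with distinct boundary edges. Apart from their first vertices, they are disjoint and avoid all parts of $J_1$. By (C2), their first vertices have rank at least $K^{-4\delta}w(v)$ in $v$.

*Step 2: thinning the edges.* Put $q_0=\Delta_2^{-\sigma}\Lambda^{-2}$. Then $q_0\le K^{-5\delta}$ and $q_0\Delta_2\ge\Lambda^2$. We define a random multigraph $J_2$.

- If $q_0\Delta_1\ge\Lambda$, put $q=q_0$ and keep each edge of $J_1$ with probability $q$.
- Otherwise put $q=q_0/\Lambda$, and take only the good parts as vertices. Each part $u\in V_1\cap V(J_1)$, with probability $q\Delta_1\le1$, picks two of its boundary edges independently and uniformly. If both belong to $J_1$, we join them through $u$ to form an edge of $J_2$, possibly a loop.

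In both cases every edge of $J_1$ is used with probability at most $2q$. Every vertex of $J_2$ has $w'(v):=5qw(v)\ge\Lambda$. With high probability the following hold.

(i) $\deg_{J_2}(v)\le w'(v)$ for all $v$, and $e(J_2)=\Omega(\Lambda^{-0.06}w'(J_2))$.

(ii) Condition (1) holds for $J_2$ and $w'$, with $D'=5qD/\Lambda$.

(iii) Any $p$ ends of edges of $J_2$ in a part have rank $\Omega(p/\log K)$ there.

Statement (i) follows from Chernoff bounds. For the second construction, the Cauchy–Schwarz inequality shows that the expected number of edges is at least $q\,e(J_1)^2/(2w(S))$.

For (ii), let $w(A)\le D/\Lambda$ and put $\beta=4\alpha\log K$. In the first construction the expectation of $e_{J_2}(A)$ is at most $q\beta w(A)$. In the second it is at most $q\sum_ue(u,A)^2/w(u)$. The parts $u$ with $e(u,A)\ge\sqrt\beta\,w(u)$ weigh at most $w(A)/\sqrt\beta$. By (P2) they send at most $2\sqrt\beta\,w(A)$ edges to $A$. The expectation is thus at most $3q\sqrt\beta\,w(A)$. In either construction, (1) fails for $A$ with probability at most $\exp(-\Lambda^{0.6}|A|)$. A union bound gives (ii).

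For (iii), the span of $r$ boundary ends in a part contains $O(r/\alpha)$ boundary ends, by (C2). The expected number of these that are used is $O(r)$. There are at most $K^r$ such spans in each part, so with high probability each contains $O(r\log K)$ used ends.

*Step 3: installing switches.* Fix such a $J_2$. Delete its loops, which are negligible by (ii), and pass to a bipartite subgraph with half of the edges. In the first construction keep the given bipartition.

Apply (iii) on one side and then on the other. This leaves a fraction $\Omega(1/\log^2K)$ of the edges, whose ends are distinct and free in every part. Let $d_v$ be the resulting degrees. In each $v\in V_2$, add to the free set the first vertices of $d_v$ new leads, which is possible by Step 1.

Each free set has at most $2w'(v)=O(w(v)^{1-\sigma}/\Lambda^2)$ elements, and the tangle of $v$ has order $\Omega(w(v)/\Lambda)$. So Corollary 3.1 applies in every part. It discards at most $0.2d_v$ elements at $v$, and hence at most $40\%$ of the edges.

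The remaining graph satisfies the hypotheses of Lemma 4.3, with weights $w'$ and $D'=5qD/\Lambda$. Let $S'$ and $\ell'$ be the subgraph and the length given by that lemma. One side of $S'$ lies in $V_2$. At each $v$ on that side, keep $\lceil\deg_{S'}(v)/2\rceil$ of the remaining leads. In each part $v$ of $S'$, the ends of the edges of $S'$ and of the kept leads form an $L$-switch of size at most $2\deg_{S'}(v)$.

*Step 4: running the switches.* Run these switches independently, concatenate their paths along the edges of $S'$, and retain the paths that run from one lead to another. These paths are disjoint.

Consider leads at distinct parts $u,v$. A given path $u=v_0,\dots,v_{\ell'}=v$ of $S'$, with its edges specified, joins them with probability at least $\prod_{i=0}^{\ell'}(2L\deg_{S'}v_i)^{-1}$. These events are disjoint. By (c), the two leads are joined with probability at least
$$(2L)^{-\ell'-1}\frac{\pi(v)}{\deg_{S'}(v)}=\frac{(2L)^{-\ell'-1}}{2e(S')} .$$
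Two leads at the same part are joined directly by its switch. So the terminals of the kept leads form an $L^{O(\log\log K)}$-switch. Its size is at least
$$e(S')/2\ \ge\ qD/\Lambda^2\ \ge\ K\Delta_0^{-\sigma}\Lambda^{-a_1-5}\ \ge\ K^{1-\sigma}\Lambda.\qquad\square$$

### 4.4. Switching Bundles of Paths

**LEMMA 4.5.** *Let a network have a well-linked set $T'$ of $K'\ge K/\Lambda^2$ terminals, and let $2\le R\le\Lambda^{a_2}$. There are $R$ disjoint bundles of $K^{1-51\delta}$ terminals each, and a random matching of the bundles that contains each pair with probability at least $1/(LR)$, with the following property. For every outcome, and every choice of equal-sized subsets in each two matched bundles, all the chosen pairs of subsets can be linked simultaneously by disjoint paths.*

PROOF. Take an $(\alpha_1,D_1)$-partition with $\alpha_1=K^{-10\delta}$ and $D_1=K/\Lambda^{a_3-1}\ge K^{1-\delta}$. Let $m=O(K^{1+\delta})$ be its volume. Call a part *major* if $d(C)>D_1/4$. There are $O(K^{2\delta})$ major parts.

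Call an edge *bad* if it joins two different parts, neither of which is major. Choose each nonmajor part with probability $p=D_1/(4m)$. Given that both ends of a bad edge are chosen, the chosen volume is at most $D_1$ with probability at least $1/2$. By (P2), the number of bad edges is $O(p^{-2}\alpha_1D_1\log K)\le K^{1-3\delta}$.

Call a part a *node* if $d(C)\ge K^{1-12\delta}$, and a *connector* otherwise. There are $O(K^{13\delta})$ nodes. For the following definition, regard $T'$ as one more major node. A pair $u,v$ of nodes is *heavy* if

- at least $K^{1-30\delta}$ edges join $u$ and $v$; or
- both are major, and $\sum_c\min(e(c,u),e(c,v))\ge K^{1-7\delta}$, where $c$ ranges over the connectors.

Assign each connector to a random pair of major nodes. By Chernoff bounds, in some assignment each heavy pair of the second kind receives connectors contributing $\Omega(K^{1-11\delta})$ to its sum. Using (C1), we obtain $K^{1-30\delta}$ paths for every heavy pair, with disjoint interiors that lie in connectors. By two applications of (C2), we keep $K^{1-51\delta}$ of them whose ends are free in each of the two nodes. No condition is needed at $T'$.

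Let $\Gamma$ be the graph of heavy pairs on the nodes other than $T'$. The thresholds have the following consequence. Consider any family of walks between nodes that uses each edge $O(1)$ times. Then only $O(K^{1-3\delta})$ of the walks use a bad ed ge, or pass between the nodes of a pair that is not heavy, either directly or through one connector.

Split $T'$ into two sets, each of size at least $K'/3$, keeping together the terminals attached to the same part. Link $K'/3$ terminals of one set to the other. All but $O(K^{1-3\delta})$ of these paths meet a node, and have a first node that forms a heavy pair with $T'$. Give each node as its weight the number of such paths that meet it first. This weight is at most $D_1$.

Suppose that a separation of $\Gamma$ of order $r=o(K'/D_1)$ has at least a third of the weight on each side. Then each side has weight $\Omega(K')$ outside the separator. Link the corresponding terminals, and extend the linkage along the initial segments of the preceding paths. This gives $\Omega(K')$ walks between nodes on opposite sides, using each edge $O(1)$ times. All but $O(K^{1-3\delta})$ of them must visit the separator, which accommodates only $O(rD_1)$. This is impossible.

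By (T4), $\Gamma$ has a tangle of order $\Lambda^{a_3/2}$ and a free set of $2R$ nodes of positive weight. By Corollary 3.1, some $R$ of these nodes form an $L$-switch in $\Gamma$. The bundles are the terminal ends of their paths to $T'$.

Given an outcome of this switch, take the required number of paths for each edge of $\Gamma$ that it uses. Inside each visited node it remains to link two free sets of the same size, which is always possible. □

### 4.5. Completing the Proof of Theorem 1.2

Apply Lemma 3.3 to $(U,T_U)$, with $|Z|=\kappa$ and $h=1$. We obtain $C$, $T_C$, and $Z'$. Shrink $Z'$ to size $K_1=|T_C|\gtrsim K/\Lambda$. Let $G_0$ be the network $U-V(C)$ with terminals $Z'$.

For $i=0,1,\dots$, take an $(\alpha,D)$-partition of $G_i$. Let $m_i$ be its volume, and let $e_i$ be the number of edges between different small parts. If $m_i>0$ and $e_i\ge m_i/100$, then Lemma 4.4 gives the required switch. Otherwise delete the large parts to obtain $G_{i+1}$, and stop if $e_i<K_1/10$.

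If we do not stop, (P3) gives
$$m_{i+1}\le2(2e_i+K_1)\le24e_i\le m_i/4 .$$
So there are $O(\log K)$ rounds.

**CLAIM 4.1.** *For some $\Delta\in[\Delta_0,D]$ there are $R=\lceil K/(\Lambda^2\Delta)\rceil$ large parts of one round, each with between $\Delta$ and $2\Delta$ boundary edges, and a family of disjoint paths from $Z'$ to $T_C$, with the following properties. Apart from their last vertices, the paths lie in the network of that round. Each meets exactly one of the $R$ parts, and each of these parts is met by at least $K^{1-4\delta}$ paths.*

PROOF. The final network consists of small parts and terminals. Split it into two sides, without splitting a part or a terminal edge, so that each side has at least $0.4K_1$ terminals. Fewer than $K_1/10$ edges join the sides.

One side contains the neighbors $y^-$ of at most half of the vertices $y\in T_C$. Link $0.4K_1$ terminals of that side to vertices $y$ whose neighbors $y^-$ are not on that side. At least $0.3K_1$ of these paths meet a deleted part.

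Classify these paths by the first round in which they meet a large part. Pigeonhole further on the size of such a part, and on the number of parts of that size met. We obtain $\Delta$, $h$, and $\gtrsim K_1$ paths, all lying in the network of one round. Each meets between $h$ and $2h$ large parts of that round with between $\Delta$ and $2\Delta$ boundary edges.

Choose each of those parts with probability $1/(4h)$. In some outcome, a constant fraction of the paths meet exactly one chosen part. By (P3) there are at most $K^{2\delta}$ large parts. So we may discard the parts met by fewer than $K^{1-4\delta}$ of these paths, and $\gtrsim K_1$ paths remain. Each part meets at most $2\Delta$ paths, so at least $R$ parts remain. □

Keep $w=K^{1-51\delta}$ paths for each of the $R$ parts. Apply Lemma 3.3 again, now to $(C,T_C)$ and the ends of these $Rw$ paths. In the subgraph that it sets aside, apply Lemma 4.5, after attaching pendant copies of its well-linked set. We can then extend $0.9Rw$ of the paths disjointly into the $R$ bundles.

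These paths define a bipartite multigraph between parts and bundles, of maximum degree at most $w$. Delete the pairs of multiplicity less than $w/(10R)$. At least $0.8Rw$ edges remain, so by König's theorem there is a matching of size $0.8R$. Thus $0.8R$ parts each have at least $K^{1-52\delta}$ paths leading to a bundle of their own. We keep only these parts and paths.

Call the first vertex of a path in its part an *entrance*, and the last one an *exit*. By (C2), the entrances of a part have rank at least $K^{1-53\delta}$. So do the exits, because they are joined inside the part, by disjoint subpaths, to the ends of distinct boundary edges.

The tangle of each part has order $\Omega(\Delta/\Lambda)$, and $53\delta<\sigma$. So we can choose in it a free set with equally many entrances and exits, $\Theta((\Delta/\Lambda)^{1-\sigma})$ of each, to which Corollary 3.1 applies. This gives, for some $k=\Theta((\Delta/\Lambda)^{1-\sigma})$, an $L$-switch of $k$ entrances and $k$ exits in every kept part.

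Let $X\subseteq Z'$ be the set of terminals leading to these entrances. Run all these switches and the random matching of Lemma 4.5 independently. For two matched bundles that belong to kept parts, link the $k$ paths coming from the exits on one side to those on the other. Retain the resulting paths that have both ends in $X$.

Two terminals belonging to the same part are joined with probability at least $1/(2Lk)$. Two terminals belonging to different parts are joined with probability at least
$$\frac1{LR}\cdot k\cdot\frac1{(2Lk)^2}=\frac1{4L^3Rk}.$$
Hence $X$ is a $5L^3$-switch, and
$$|X|\ \ge\ 0.8Rk=\Omega(K\Delta^{-\sigma}\Lambda^{-3})=\Omega(K^{1-\sigma}\Lambda^{a_1\sigma-3})\ \ge\ K^{1-\sigma}\Lambda .$$
Since $\Lambda\ge K^\eta$, this gives the contradiction announced at the start of the section. Theorem 1.2 follows. □

## 5. Relating Integral Flow and Multicut

Let $F$ be the maximum fractional flow on valid paths. We may assume that a valid path exists, so that $F\ge1$.

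**THEOREM 5.1.** *If $H$ has no induced matching of more than $t$ edges, then $F=O_\varepsilon(tF^\varepsilon\nu)$ for every $\varepsilon>0$. This holds both for unit vertex capacities and for positive integer edge capacities.*

PROOF. We may assume that $\varepsilon<1$ and that $F$ is large. Consider first unit vertex capacities.

*Decomposing the flow.* Fix a maximum flow. Weight each vertex by the flow that ends there, and put $\gamma=8\log F+8$. Suppose that some current piece of $G$ has a separation of order $r$ with weight more than $\gamma r$ on both sides. Then delete the separator and the flow through it, and continue with the two sides.

At most $r$ units of flow are lost, and each side keeps at least $\gamma r/4$ units. Charge the loss to the side with less flow. A unit of flow is charged at most $4/\gamma$ at a time, and at most $\log F$ times. So the final pieces have flows $F_i$ with $\sum F_i\ge F/2$.

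It suffices to find $\Omega_\varepsilon(F_i/(tF^\varepsilon))$ disjoint valid paths in each piece with $F_i>0$. If $F_i\le F^\varepsilon$, one path is enough. Otherwise (T4) gives a tangle of order $\theta=F_i/(2\gamma)$, in which a small side of order $r$ weighs at most $\gamma r$.

*Selecting demands.* Greedily choose $k=\theta/10$ demands $s_jt_j$, taking both ends of each new demand outside the span of the earlier $s_j$ and outside the span of the earlier $t_j$. This is possible because the two spans weigh at most $2\gamma k<F_i$. The set $W$ of the $2k$ ends is a union of two free sets. Hence a small side of order $r$ contains at most $2r$ vertices of $W$, and any two $p$-element subsets of $W$ are joined by $p/2$ disjoint paths.

There is a tree of maximum degree $O(\log k)$ containing $W$. To see this, start with $W$ as isolated vertices. Pick one vertex of $W$ in each current component, split the picked vertices into halves, and add a largest family of disjoint paths between the halves. The number of components falls by a constant factor, and all degrees grow by at most 2. Repeat, and take a spanning tree of the result.

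Cut this tree into disjoint subtrees, each with between $100$ and $O(\log k)$ vertices of $W$. Greedily select $\Omega(k/\log k)$ of the demands so that no subtree meets two of them. If half of these have both ends in one subtree, we are done. Otherwise let $Z$ be the set of ends of $\frac12\theta^{1-\varepsilon/2}$ demands whose ends all lie in different subtrees.

Take a separation of order $r=r(Z)$ with $Z$ on its small side. At most $r$ subtrees meet the separator, and at most $2r/100$ lie within the small side. Hence $|Z|\le1.02\,r(Z)$. Apply Corollary 3.1, with $\sigma=\varepsilon/2$, to a maximal free subset of $Z$. This is justified by Theorem 1.2. In all, at most $12\%$ of $Z$ is discarded. So the ends of some $m=\Omega(\theta^{1-\varepsilon/2})$ of the demands form an $L$-switch, with $L=F^{o(1)}$.

*Counting valid paths.* Among any $t+1$ of these demands, two are joined by an edge of $H$. By Turán's theorem, and counting the demands themselves, $H$ has at least $m^2/(2t)$ edges within the switch. The expected number of valid paths in the switch is therefore at least
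$$\frac{m^2}{2t}\cdot\frac1{2Lm}=\frac m{4Lt}=\Omega_\varepsilon\Big(\frac{F_i}{tF^\varepsilon}\Big).$$

*Edge capacities.* Replace each edge by parallel unit edges and pass to the line graph. For every vertex $s$ of $H$, add $\lceil F\rceil$ copies of $s$, each adjacent to all the edges at $s$. Put a demand between two copies whenever there is one between their originals. An induced matching cannot use two copies of one vertex, so $t$ does not increase. The flow carries over, and disjoint valid paths give an integral flow in $G$. □

PROOF OF THEOREM 1.1. The region-growing argument of [12] gives $\tau=O(F\log2F)$. We recall why the logarithm may be taken of $F$.

Take an optimal fractional multicut, which has volume $F$. In the vertex case, first delete the $O(F)$ vertices of length at least $1/100$. Around an end of any demand that is still connected, the ball of radius $1/8$ has volume $\Omega(1)$, because all capacities are at least 1. So some ball of radius between $1/8$ and $1/4$ has boundary capacity $O(\log2F)$ times its volume. It contains no demand pair. Remove it and repeat.

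With Theorem 5.1, this gives $\tau=O_\varepsilon(tF^{\varepsilon}\nu)$ for every $\varepsilon>0$. Since $F\le\tau$, the first bound follows after adjusting $\varepsilon$.

The second bound follows in the same way if $F\le2n^2$, which always holds in the vertex case. Otherwise merge parallel edges. A basic optimal flow then uses at most $n^2$ paths, and rounding it down gives $\nu\ge F/2$. Finally, $\tau=O(F\log n)$ by [12]. □

## 6. Lower Bounds on the Gap

**PROPOSITION 6.1.** *If $H$ has an induced matching of $t\ge1$ edges, then some graph $G$ on $|V(H)|+O(t^2)$ vertices has $\nu=1$ and $\tau\ge F\ge t/2$.*

PROOF. Place the matching on the grid of [13, Section 6], and leave the other vertices of $H$ isolated. □

The next example is the usual expander construction (see [12]), taken with large girth.

**PROPOSITION 6.2.** *There are instances with $t=1$ and arbitrarily large $\tau$ in which $\tau=\Omega(\nu\log\nu)$.*

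PROOF. Let $G$ be a 6-regular expander on $n$ vertices with girth $g=\Omega(\log n)$ [15], and with unit capacities. Put a demand between every two vertices at distance at least $g/10$.

Suppose that two demands formed an induced matching. All four distances between their ends, other than those of the demands themselves, would be less than $g/10$. So the four vertices would lie in a ball that is a tree and contains the shortest paths between them. The two demands would have a strictly larger sum of distances than either of the other two pairings, which is impossible in a tree. Hence $t=1$.

Every valid path has length at least $g/10$, so $\nu=O(n/\log n)$. Every component left by a multicut lies in a ball of radius $g/10$, and so has at most $n/2$ vertices. By expansion, $\tau=\Omega(n)$. □

## 7. Discussion and Open Problems

For a class of demand graphs, Theorem 1.1 and Proposition 6.1 leave two possibilities. If the class has induced matchings of unbounded size, then $\tau$ is not bounded by any function of $\nu$. Otherwise $\tau\le\nu^{1+o(1)}$ in all supply graphs.

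Our proof raises the switch parameter $L$ to a power $O(\log\log K)$ each time it improves the exponent, and gives no useful rate for the $o(1)$ term. Can the factor $(t\nu)^\varepsilon$ be replaced by a polylogarithmic one? By Proposition 6.2 at least one logarithm is needed.

Is there a polynomial-time algorithm that finds the paths? We use exact minimizers in Lemmas 4.1–4.3, and we make no claim about running time. An algorithmic version would give an $O_\varepsilon(tn^{\varepsilon})$-approximation for maximum integral flow in arbitrary graphs.

## References

[1] D. Bienstock, N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a forest. *J. Combin. Theory Ser. B*, 52:274–283, 1991.

[2] C. Chekuri and J. Chuzhoy. Large-treewidth graph decompositions and applications. *Proceedings, 45th ACM Symposium on Theory of Computing*, 2013.

[3] C. Chekuri and J. Chuzhoy. Degree-3 treewidth sparsifiers. *Proceedings, 26th ACM–SIAM Symposium on Discrete Algorithms*, 2015.

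[4] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63(5), 2016.

[5] C. Chekuri, S. Khanna, and F. B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. *Proceedings, 37th ACM Symposium on Theory of Computing*, 2005.

[6] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory Comput.*, 2:137–146, 2006.

[7] C. Chekuri and V. Madan. Approximating multicut and the demand graph. *Proceedings, 28th ACM–SIAM Symposium on Discrete Algorithms*, 2017. arXiv:1607.07200.

[8] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Trans. Algorithms*, 3(3), 2007.

[9] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *J. ACM*, 63(5), 2016.

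[10] J. Chuzhoy and Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory Ser. B*, 146:219–265, 2021.

[11] A. Ene, M. Mnich, M. Pilipczuk, and A. Risteski. On routing disjoint paths in bounded treewidth graphs. arXiv:1512.01829, 2015.

[12] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25:235–251, 1996.

[13] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal–dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

[14] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

[15] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8:261–277, 1988.

[16] W. Mader. Über die Maximalzahl kantendisjunkter A-Wege. *Arch. Math.*, 30:325–336, 1978.

[17] D. Marx, P. Seymour, and P. Wollan. Rooted grid minors. *J. Combin. Theory Ser. B*, 122:428–437, 2017.

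[18] D. Marx and P. Wollan. An exact characterization of tractable demand patterns for maximum disjoint path problems. *Proceedings, 26th ACM–SIAM Symposium on Discrete Algorithms*, 2015. arXiv:1411.0871.

[19] N. Robertson and P. D. Seymour. Graph minors X: Obstructions to tree-decomposition. *J. Combin. Theory Ser. B*, 52:153–190, 1991.

[20] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Adv. Combin.*, 2024.
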